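# Separation Is Exactly Optimal at Low Distortion for Broadcasting Full-Support Discrete Sources over Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossy broadcasting of correlated finite-alphabet sources is considered, with each receiver reconstructing its own source. Suppose that the joint distribution has no zeros and that the channel is Gaussian with distinct noise levels. Separate source and channel coding is shown to be exactly optimal once the Hamming distortions of all receivers but the strongest are below a positive threshold. This holds for any number of receivers, any bandwidth ratio, and any distortion at the strongest receiver. For two receivers the threshold is explicit, though very small, and depends on the source alone. A threshold also exists for discrete degraded channels with positive transition probabilities and distinguishable inputs. For two receivers on a Gaussian channel, the support condition is necessary: if the strong receiver is lossless, a single zero makes separation strictly suboptimal at every small positive distortion of the weak receiver.

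## I. Introduction

A transmitter observes several correlated sources and must convey each of them, within a prescribed distortion, to one receiver of a degraded broadcast channel. The natural separate scheme is successive source coding [2], [3] followed by superposition coding. Gao and Tuncel [1] analyzed this scheme for two Gaussian sources and a Gaussian channel. They showed that, for every bandwidth ratio, its power is asymptotically optimal as one distortion tends to zero while the other is small enough. At positive distortions it is suboptimal in general, and for matched bandwidth the optimum is attained by uncoded or hybrid digital/analog (HDA) transmission [4], [5].

Exact separation theorems for lossy broadcasting have relied on additional structure. In [6] the sources are independent. In [7] the strong receiver is given the weak receiver's source. The result closest to ours is that of Steinberg [8], who proved separation for degraded channels under the constraint that the transmitter can reproduce the reconstructions. Without such structure, the general converse tool is the remote-source method of Reznic, Feder and Zamir [9], as extended in [7], [10], [11]. A general HDA inner bound is given in [11].

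In this paper, we show that for finite-alphabet sources with full support, the limit studied in [1] can be replaced by an interval. If the weaker receivers require sufficiently small Hamming distortions, no joint code improves on separate coding. The result covers Gaussian channels with distinct noise levels and a class of discrete channels that includes binary symmetric ones. It gives a single-letter characterization on an open set of distortions, for every bandwidth ratio and any number of receivers. It does not apply to Gaussian sources.

The idea is as follows. As [8] suggests, a joint code can gain only by letting a weak receiver's decisions depend on its noise. A stronger receiver can then detect some of the errors in those decisions. At distortion $D$, each detected error takes about $\log(1/D)$ nats of the strongest receiver's information, and these nats do not help it reconstruct its own source. We prove that the corresponding gain is at most a constant per error. For small $D$, the cost exceeds the gain.

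Section II gives the model, and Section III proves the separation theorems. Section IV treats two receivers on a Gaussian channel. It shows that the remote-source bound cannot yield our result and that full support is necessary.

## II. Preliminaries

Logarithms are natural. The source $S=(S_1,\dots,S_K)$, $K\ge2$, is i.i.d. with distribution $p$ on a finite set $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_K$. Each $\mathcal S_m$ has at least two letters, all of positive marginal probability. Let
$$p_0=\min_{s\in\mathcal S}p(s).$$
The source has *full support* if $p_0>0$.

Receiver $m$ reconstructs $S_m$. For $m<K$, its reconstruction alphabet is $\mathcal S_m$, and its distortion measure satisfies
$$d_m(s,s)=0,\qquad 1\le d_m(s,a)\le\bar d\quad(a\ne s).$$
Hamming distortion is the case $\bar d=1$. Receiver $K$ has any finite reconstruction alphabet and any finite distortion measure $d_K\ge0$.

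The channel is of one of two types.

- **Gaussian.** The output $Y_m$ is the input $X$ plus Gaussian noise of variance $N_m$, where $N_1>\dots>N_K>0$. The expected average input power is at most $P$.
- **Positive discrete.** The alphabets are finite and $X\to Y_K\to\dots\to Y_1$. All $K$ transition matrices of this chain have positive entries, and distinct inputs induce distinct distributions of $Y_1$. Binary symmetric channels with distinct crossover probabilities in $(0,\frac12)$ are of this type.

Only the marginal channels matter, so physical degradedness is no restriction.

A code maps $S^k$ to $X^n$ and each $Y_m^n$ to a reconstruction $\hat S_m^k$. We take codes to be deterministic, since randomization can be replaced by time sharing. The vector $D=(D_1,\dots,D_K)$ is *achievable* at bandwidth ratio $\kappa>0$ if, for every $\epsilon>0$, some code with $n/k\le\kappa+\epsilon$ has expected average distortions at most $D_m+\epsilon$.

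We use cumulative rates. Let $\mathcal C$ be the closed convex set of $T\in\mathbb R^K$ such that
$$T_m\le\sum_{l\le m}I(U_l;Y_l|U_{l-1}),\qquad 1\le m\le K,$$
for some chain $U_1\to\dots\to U_K=X$, with $U_0$ constant and with $X$ meeting the power constraint, if any. This is the capacity region [12]. For the Gaussian channel, a vector with $0\le T_1\le\dots\le T_K$ lies in $\mathcal C$ if and only if
$$\Pi(T):=\sum_{m=1}^K(N_m-N_{m+1})e^{2T_m}-N_1\le P,\tag{1}$$
where $N_{K+1}=0$. For $K=2$ this is [1, Lemma 2].

A test channel from $S$ to reconstructions $(A_1,\dots,A_K)$ is *admissible* if $\mathbb E\,d_m(S_m,A_m)\le D_m$ for all $m$. Its cumulative rates are $T_m=I(S;A_{\le m})$, where $A_{\le m}=(A_1,\dots,A_m)$. Separate coding achieves $D$ exactly when
$$T\in\kappa\,\mathcal C\quad\text{for some admissible test channel.}\tag{2}$$
For the Gaussian channel, we follow [1] and compare minimum powers. Let $P^*(D)$ be the minimum over all codes, and let $P_{\rm sep}(D)$ be the minimum of $\Pi(T/\kappa)$ over admissible test channels.

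We use two facts from [13]. Let $Y\in\mathbb R^n$ have finite variance and a density $q$ with finite Fisher information $\mathcal J(Y)=4\int|\nabla\sqrt q|^2$. Stam's inequality states that
$$\frac{e^{2h(Y)/n}}{2\pi e}\,\mathcal J(Y)\ge n.\tag{3}$$
De Bruijn's identity states that $\frac{d}{dt}h(X^n+B(t))=\frac12\mathcal J(X^n+B(t))$, where $B$ is an independent standard Brownian motion in $\mathbb R^n$.

## III. Main Results

Assume $p_0>0$, and fix a code with distortions at most $D_1,\dots,D_K$. We will construct an admissible test channel from this code.

Define, for $x\ge0$,
$$
f(x)=\begin{cases}x,&x\le\frac14,\\ x-2(x-\frac14)^2,&\frac14\le x\le\frac12,\\ \frac38,&x\ge\frac12,\end{cases}
\qquad
\theta(x)=2\pi\min\{(x-\tfrac14)^+,\tfrac14\}.
$$
The function $f$ is concave and continuously differentiable, and $0\le f(x)\le x$.

**Lemma 1.** *For $x,y\ge0$,*
$$x-f(x)\le x\sin^2\theta(x),\qquad \sin^2\theta(x)\le2\pi^2\,(x-f(x)),\tag{4}$$
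$$(\theta(x)-\theta(y))^2\le2\pi^2\,[f(y)+f'(y)(x-y)-f(x)].\tag{5}$$

*Proof.* On $[\frac14,\frac12]$, (4) follows from $2\theta/\pi\le\sin\theta\le\theta$. Elsewhere it is immediate. For (5), let $\ell$ be the length of the part of $[\frac14,\frac12]$ between $x$ and $y$. The left side equals $4\pi^2\ell^2$. Since $f''=-4$ on that part and $f$ is concave, Taylor's formula shows that the bracket is at least $2\ell^2$. ∎

For an observation $O$, a receiver $m<K$, a position $j\le k$ and a letter $a\in\mathcal S_m$, define the posterior risks
$$r_{m,j,a}(O)=\mathbb E[d_m(S_m(j),a)\mid O],\qquad r_{m,j}(O)=\min_a r_{m,j,a}(O).$$
The risks of two distinct letters sum to at least $1$, so at most one letter has risk below $\frac12$. Hence
$$\Psi_m(O):=\frac1k\sum_j\mathbb E f(r_{m,j}(O))=\frac1k\sum_{j,a}\mathbb E f(r_{m,j,a}(O))-\frac38(|\mathcal S_m|-1).\tag{6}$$
By concavity, $\Psi_m$ cannot decrease when the observation is degraded.

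Between receivers $m$ and $m+1$ we place an *intermediate observation* $O_m$, selected by a random index $\tau_m$. These will be specified for each channel type. The indices are independent of each other, of the source and of the noise. Given $\tau=(\tau_1,\dots,\tau_{K-1})$, we require the Markov chain
$$S^k\to Y_K^n\to O_{K-1}\to Y_{K-1}^n\to\dots\to O_1\to Y_1^n.$$
All posteriors are computed with $\tau$ known. With
$$\xi=\max_{m<K}\,[D_m-\Psi_m(Y_K^n)],$$
we have
$$D_m-\xi\le\Psi_m(Y_{m+1}^n)\le\Psi_m(O_m)\le\Psi_m(Y_m^n)\le D_m.\tag{7}$$
We will bound both the gain and the cost of joint coding by multiples of $\xi$.

From $O_m$ we generate a collection $W_m$ of conditionally independent bits $W_{m,j,a}$, using fresh randomness, with
$$\Pr(W_{m,j,a}=1\mid O_m,\tau)=\cos^2\theta(r_{m,j,a}(O_m)).$$
Call position $j$ of $W_m$ *erased* if all its bits are zero. This has conditional probability $\sin^2\theta(r_{m,j}(O_m))$. At an unerased position, exactly one bit equals one, and it identifies the letter of least risk. Set
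$$I_m=I(S^k;W_{\le m}\mid\tau)\quad(m<K),\qquad I_K=I(S^k;Y_K^n).$$

The next lemma quantifies the cost.

**Lemma 2.** *Suppose that $D_m\le\delta$ for all $m<K$, where $0<(K-1)\delta\le p_0/2$ and*
$$L:=\frac1{\bar d}\log\frac{p_0}{8e\bar d\,\delta}>0.$$
*Then, with $C_0=2\pi^2\log|\mathcal S|$, some admissible test channel satisfies*
$$kT_m\le I_m+C_0k\xi\quad(m<K),\qquad kT_K\le I_K-Lk\xi.\tag{8}$$
*If $K=2$ and $L\ge4\log|\mathcal S_1|$, the same test channel satisfies*
$$kT_1\le I_1-(L-4\log|\mathcal S_1|)\,k\,[D_1-\Psi_1(O_1)].\tag{9}$$

*Proof.* For $m<K$, let $\hat A_m(j)$ minimize $r_{m,j,a}(O_m)$ over $a$. Its average distortion is at most $D_m$. Obtain $A_m(j)$ by cyclically shifting $\hat A_m(j)$ to the next letter with probability $\gamma_m$, independently of everything else. At $\gamma_m=1$ the distortion is at least $1-D_m\ge D_m$. We may therefore choose $\gamma_m$ so that the distortion equals $D_m$.

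Let $\Omega$ consist of $\tau$ and the shift indicators, and let $J$ be an independent uniform position. Put $S=S(J)$, $A_m=A_m(J)$ and $\hat S_K=\hat S_K(J)$. Draw $A_K$ afresh from the conditional law of $\hat S_K$ given $(S_K,A_{<K})$. The resulting test channel is admissible, and
$$T_K=I(S;A_{<K})+I(S_K;\hat S_K\mid A_{<K}).\tag{10}$$
Since the source is i.i.d., $kI(S;J,V)\le I(S^k;V)$ whenever $(S^k,V)$ is independent of $J$. We use this fact repeatedly.

Let $\epsilon_l$ be the probability that position $J$ of $W_l$ is erased. By (4) and (7),
$$\epsilon_l\le2\pi^2[D_l-\Psi_l(O_l)]\le2\pi^2\xi.$$
The bits $W_l$ determine $\hat A_l^k$ outside the erased positions. Thus, for $m<K$,
$$kT_m\le I(S^k;\Omega,W_{\le m},\hat A_{\le m}^k)\le I_m+k\sum_{l\le m}\epsilon_l\log|\mathcal S_l|.\tag{11}$$
This gives the first part of (8).

We next bound the information needed to detect errors. Fix $m<K$, and write $E=\mathbf 1\{S_m\ne A_m\}$ and $d=d_m(S_m,A_m)$. Every value of $(A_{<K},S_K)$ has probability at least $p_0-(K-1)\delta\ge p_0/2$. This is the only use of full support. It gives
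$$\Pr(E=1\mid V)\le\eta:=2\delta/p_0$$
for $V=(A_{<K},S_K)$, and hence also for $V=A_{<K}$.

Let $\mathcal A$ be an event determined by a variable $G$. We claim that, for either choice of $V$,
$$\mathbb E[d\,\mathbf 1_{\mathcal A}]\ge\tfrac14\Pr(\mathcal A)\quad\Longrightarrow\quad I(S;G\mid V)\ge L\,\mathbb E[d\,\mathbf 1_{\mathcal A}].\tag{12}$$
Indeed, $E$ is a function of $(S,V)$. For $\lambda\ge0$, apply the variational formula for relative entropy to the laws of $E$ given $(G,V)$ and given $V$, with test function $\lambda E\mathbf 1_{\mathcal A}$. This yields
$$I(S;G|V)\ge\lambda\Pr(E=1,\mathcal A)-\eta e^\lambda\Pr(\mathcal A)\ge\Big(\frac\lambda{\bar d}-4\eta e^\lambda\Big)\mathbb E[d\,\mathbf 1_{\mathcal A}].$$
Taking $e^\lambda=1/(4\bar d\eta)$ proves (12).

Now take $G=(J,\Omega,Y_K^n,O_1,\dots,O_{K-1})$, which determines $A_{<K}$ and $\hat S_K$. By the chain rule and (10),
$$I_K/k\ge I(S;G)\ge T_K+I(S;G\mid A_{<K},S_K).$$
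Let $x=\mathbb E[d\mid G]=r_{m,J,A_m}(Y_K^n)$ and $\mathcal A=\{x\ge\frac14\}$. The hypothesis of (12) holds. Outside $\mathcal A$, the letter $A_m$ has least risk, so $x=f(r_{m,J}(Y_K^n))$ there. Therefore
$$\mathbb E[d\,\mathbf 1_{\mathcal A}]\ge D_m-\Psi_m(Y_K^n).$$
Applying (12) with the maximizing $m$ completes the proof of (8).

Finally, let $K=2$ and take $G=(J,\Omega,W_1,\hat A_1^k)$. Let $\mathcal A$ be the event that position $J$ is erased or shifted. On $\mathcal A$ we have $r_{1,J,A_1}(O_1)\ge\frac14$. Hence
$$\zeta:=\mathbb E[d\,\mathbf 1_{\mathcal A}]\ge\tfrac14\Pr(\mathcal A)\ge\tfrac14\epsilon_1.$$
With $r=r_{1,J}(O_1)$, inequality (4) gives
$$D_1-\zeta\le\mathbb E[r\cos^2\theta(r)]\le\mathbb Ef(r)=\Psi_1(O_1).$$
By (11) and (12),
$$T_1=I(S;G)-I(S;G|A_1)\le I_1/k+4\zeta\log|\mathcal S_1|-L\zeta,$$
which proves (9). ∎

We turn to the gain. For the Gaussian channel, let $Y(t)=X^n+B(t)$ and $Y_m^n=Y(N_m)$. Take $\tau_m$ uniform on $(N_{m+1},N_m)$ and $O_m=Y(\tau_m)$. The next proof treats the deficit in Stam's inequality as the rate of a decodable message. The related view of the log-Sobolev deficit as a measure of mixture structure appears in [14].

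**Lemma 3.** *For the Gaussian channel there are $\Lambda_1,\dots,\Lambda_K\ge0$ such that*
$$P\ge\Pi\Big(\frac{I_1-\Lambda_1}n,\dots,\frac{I_K-\Lambda_K}n\Big)\tag{13}$$
*and $\Lambda_m\le C_1k\xi$ for all $m$, where $C_1=4\pi^2\sum_{l<K}N_l/(N_l-N_{l+1})$. If $K=2$, then also*
$$\Lambda_1\le4\pi^2k\,[D_1-\Psi_1(O_1)],\qquad\Lambda_2\le4\pi^2k\xi.\tag{14}$$

*Proof.* The density $q$ of $Y(t)$ is a finite Gaussian mixture. Each risk $r=r_{m,j,a}$, viewed as a function of $t$ and the observed value $y$, is smooth with bounded gradient in $y$. Both $q$ and $qr$ solve the heat equation. Consequently, almost everywhere,
$$\big(\partial_t-\tfrac12\nabla^2\big)\big(qf(r)\big)=-\tfrac12qf''(r)|\nabla r|^2=\frac1{2\pi^2}\,q\,|\nabla\theta(r)|^2.$$
The breakpoints of $f'$ and $\theta$ cause no difficulty: both functions are Lipschitz, and $\nabla r=0$ almost everywhere on a level set of $r$. Integrating over $y$ and using (6), we obtain
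$$\varphi_m(t):=4\sum_{j,a}\mathbb E|\nabla\theta(r_{m,j,a})|^2=8\pi^2k\,\frac d{dt}\Psi_m(Y(t)).\tag{15}$$

For $t\in(N_{m+1},N_m)$, define
$$I(t)=I(S^k;W_{\le m}\mid\tau_{<m},\tau_m=t),\qquad\Phi(t)=\varphi_m(t)+\sum_{l<m}\mathbb E\varphi_l(\tau_l).$$
Condition on $\tau_m=t$. The variable $\Gamma=(\tau_l,B(\tau_l)-B(t))_{l<m}$ is independent of $(S^k,Y(t))$. Given $\Gamma$, the bits $W_{\le m}$ are generated from $Y(t)=y$ by a product kernel $g(w|y)$ with parameters $\cos^2\theta_b(y)$, one for each bit $b$. For such a kernel,
$$\sum_w\sqrt g\,\nabla\sqrt g=0,\qquad\sum_w|\nabla\sqrt g|^2=\sum_b|\nabla\theta_b|^2.$$
The average Fisher information of the conditional law of $Y(t)$ given $(W_{\le m},\Gamma)$ is therefore
$$4\,\mathbb E_\Gamma\sum_w\int|\nabla\sqrt{qg}|^2=\mathcal J(Y(t))+\Phi(t).$$

Let $\nu(t)=e^{2h(Y(t))/n}/(2\pi e)$. Apply (3) to each conditional law, take logarithms, and average using Jensen's inequality. Since $I(t)\le I(Y(t);W_{\le m},\Gamma)$, this gives
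$$e^{2I(t)/n}\le\frac{\nu(t)}n\,[\mathcal J(Y(t))+\Phi(t)]=\nu'(t)+\frac{\nu(t)\Phi(t)}n,$$
where the equality is de Bruijn's identity. With $\Lambda(t)=\frac12\int_t^{N_1}\Phi$, we obtain
$$\big(\nu e^{-2\Lambda/n}\big)'\ge e^{2(I-\Lambda)/n}.$$

Integrate from $N_K$ to $N_1$. At the endpoints, $\nu(N_K)=N_Ke^{2I_K/n}$ and $\nu(N_1)\le P+N_1$. Jensen's inequality on each interval $(N_{m+1},N_m)$ now gives (13), with $\Lambda_m=\mathbb E\Lambda(\tau_m)$ for $m<K$ and $\Lambda_K=\Lambda(N_K)$. By (15) and (7),
$$\Lambda_m\le\Lambda(N_K)=\frac12\sum_{l<K}\frac{N_l-N_K}{N_l-N_{l+1}}\int_{N_{l+1}}^{N_l}\varphi_l\le C_1k\xi.$$
If $K=2$, then $\Lambda(t)=4\pi^2k[\Psi_1(Y_1^n)-\Psi_1(Y(t))]$, which gives (14). ∎

Comparing the cost with the gain gives the two-receiver result.

**Theorem 1.** *Let $K=2$, let the source have full support, and let the channel be Gaussian. If*
$$D_1<\delta_0:=\frac{p_0}{8e\bar d}\,\big(e^{\pi^2}|\mathcal S_1|\big)^{-4\bar d},$$
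*then $P^*(D_1,D_2)=P_{\rm sep}(D_1,D_2)$ for every $D_2$, every $\kappa>0$ and all $N_1>N_2>0$. For Hamming distortion at receiver 1, it suffices that $D_1\le e^{-43}p_0|\mathcal S_1|^{-4}$.*

*Proof.* Take a code with distortions at most $D_m+\epsilon$, where $D_1+\epsilon\le\delta_0$. Apply Lemmas 2 and 3 to these distortion levels with $\delta=\delta_0$, so that $L=4\pi^2+4\log|\mathcal S_1|$. By (8), (9) and (14),
$$kT_m\le I_m-\Lambda_m,\qquad m=1,2.$$
Since $\Pi$ is increasing, (13) gives $P\ge\Pi(kT/n)$. Letting $\epsilon\to0$ and using compactness of the set of test channels gives $P^*\ge P_{\rm sep}$. The reverse inequality follows from (2). ∎

**Remark 1.** Let $S_1$ be a fair bit, let $S_2$ differ from it independently with probability $\alpha\in(0,\frac12]$, and use Hamming distortion at both receivers. For $D_1\le e^{-43}\alpha/32$ and $D_2\le\frac12$, the optimal power is the minimum of $\Pi(T/\kappa)$ over $e_0,e_1\in[0,1]$ with $(1-\alpha)e_0+\alpha e_1\le D_1$, where
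$$T_1=\log2-(1-\alpha)h_b(e_0)-\alpha h_b(e_1),$$
$$T_2=T_1+\big[h_b\big((1-\alpha)e_0+\alpha(1-e_1)\big)-h_b(D_2)\big]^+.$$
Here $h_b$ is the binary entropy, and $e_i=\Pr(A_1\ne S_1\mid S_1\oplus S_2=i)$. Indeed, convexity allows us to make the test channel invariant under complementing all bits. The least value of $T_2-T_1$ is then the rate-distortion function of $S_2\oplus A_1$.

Now consider a positive discrete channel, and let $q_0=\min p(y_1,\dots,y_K|x)>0$. There is $c\in(0,1]$ such that
$$I(X;Y_1)\ge c\,I(X;Y_K)\quad\text{for every input law.}\tag{16}$$
To see this, let $\beta$ be the probability that two independent copies of $X$ differ. Convexity of relative entropy gives $I(X;Y_K)\le\beta\log(1/q_0)$. Pinsker's inequality and the triangle inequality give $I(X;Y_1)\ge\beta v^2/8$, where $v>0$ is the least $\ell_1$ distance between two rows of $p(y_1|x)$.

For weights $w_1\ge\dots\ge w_K\ge w_{K+1}=0$, let
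$$\sigma(w)=\max_{T\in\mathcal C}\sum_m(w_m-w_{m+1})T_m=\max_{U_1\to\dots\to U_K=X}\sum_mw_mI(U_m;Y_m|U_{m-1}).$$

**Lemma 4.** *Let the channel be positive discrete, and suppose that $w_{m+1}\ge cw_m>0$ for all $m<K$. The intermediate observations can be chosen so that*
$$\sum_{m=1}^K(w_m-w_{m+1})I_m\le n\sigma(w)+w_1C_2k\xi,\qquad C_2=\frac{32\pi^2K}{c\,q_0^2}.$$

The proof is given in Appendix A. We can now treat any number of receivers.

**Theorem 2.** *Let the source have full support, and let the channel be Gaussian or positive discrete, as defined in Section II. There is $\delta>0$ such that, whenever $D_1,\dots,D_{K-1}<\delta$, the vector $D$ is achievable if and only if (2) holds. The threshold does not depend on $\kappa$, $d_K$ or $D_K$. For a Gaussian channel, it depends on the channel only through the ratios of the noise variances.*

*Proof.* By compactness, it suffices to show that every code with distortions at most $D$, where $D_m\le\delta$ for $m<K$, yields an admissible test channel with $kT/n\in\mathcal C$. The constant $L$ in Lemma 2 tends to infinity as $\delta\to0$. In each case below, $\delta$ is also taken small enough for that lemma to apply.

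For a Gaussian channel, choose $\delta$ so that $N_K(L-C_1)\ge N_1(C_0+C_1)$. Lemmas 2 and 3 give
$$I_m-\Lambda_m\ge kT_m-(C_0+C_1)k\xi\quad(m<K),$$
$$I_K-\Lambda_K\ge kT_K+(L-C_1)k\xi.$$
Bound the convex function $\Pi$ in (13) below by its tangent plane at $kT/n$. Since $T_m\le T_K$,
$$P\ge\Pi(kT/n)+\frac{2k\xi}n\,e^{2kT_K/n}\,\big[N_K(L-C_1)-N_1(C_0+C_1)\big]\ge\Pi(kT/n).$$

For a positive discrete channel, choose $\delta$ so that $c^{K-1}L\ge C_0+C_2$. Suppose that no admissible test channel has $kT/n\in\mathcal C$. The vectors that dominate some admissible $T$ form a convex set, which is a compact set plus the nonnegative orthant. Strictly separating this set from $(n/k)\mathcal C$ gives weights $w_1\ge\dots\ge w_K\ge0$, with $w_1>0$, such that
$$k\sum_mw_m(T_m-T_{m-1})>n\sigma(w)\quad\text{for every admissible test channel.}\tag{17}$$
Here $T_0=0$.

We may assume that $w_{m+1}\ge cw_m$ for all $m<K$. Otherwise, take the first $m$ for which this fails, and raise $w_{m+1},\dots,w_K$ to $cw_m$. The left side of (17) does not decrease. By (16), the terms with $l>m$ in the second expression for $\sigma$ now sum to at most
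$$cw_mI(X;Y_K|U_m)\le w_mI(X;Y_m|U_m).$$
Thus $U_m=X$ is optimal for the new weights, and $\sigma$ has not increased.

Lemmas 2 and 4 now give an admissible test channel with
$$k\sum_m(w_m-w_{m+1})T_m\le n\sigma(w)+k\xi\,[w_1(C_0+C_2)-w_KL]\le n\sigma(w).$$
This contradicts (17). ∎

## IV. Performance Comparison

In this section $K=2$, the channel is Gaussian, both distortions are Hamming, and $D_2=0$. Writing $A=A_1$,
$$P_{\rm sep}(D_1,0)=\min_{\Pr(A\ne S_1)\le D_1}\Pi\Big(\frac{I(S;A)}\kappa,\frac{I(S;A,S_2)}\kappa\Big).\tag{18}$$
The following lemma does not assume full support.

**Lemma 5.** *If $0<D_1<\min_a\Pr(S_1=a)$, then every minimizer in (18) has $p(a|s)>0$ for all $a$ and all $s$ with $p(s)>0$.*

*Proof.* Suppose not. Mix the minimizer, with weight $\epsilon$, with the symmetric test channel from $S_1$ whose error probability is $D_1$. By convexity, $I(S;A,S_2)$ increases by at most $O(\epsilon)$. Every value of $A$ has positive probability, so $H(A)$ changes by $O(\epsilon)$. However, $H(A|S)$ increases by an amount of order $\epsilon\log(1/\epsilon)$. Since $N_1>N_2$, the objective decreases for small $\epsilon$, a contradiction. ∎

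### A. Outer bounds

The remote-source bound [7], [11] requires an admissible $A$ such that, for every $U\to S\to A$, the channel supports common rate $I(U;A)$ and refinement rate $I(S;A,S_2|U)$. In terms of power, it states that $P^*\ge P_{\rm rs}$, where
$$P_{\rm rs}=\min_A\max_U\ \Pi\Big(\frac{I(U;A)}\kappa,\frac{I(U;A)+I(S;A,S_2|U)}\kappa\Big).$$
Taking $U=S_1$ gives the analogue of the genie-aided bound used in [1].

**Theorem 3.** *Let $S_1$ and $S_2$ be dependent with full support, and let $0<D_1<\delta_0$. Then $P_{\rm rs}<P^*(D_1,0)$ for every $\kappa>0$ and all $N_1>N_2>0$.*

*Proof.* Let $A$ minimize (18). The maximum over $U$ is attained, because the support lemma [12] bounds its cardinality. Moreover,
$$I(U;A)=I(S;A)-I(S;A|U),$$
$$I(U;A)+I(S;A,S_2|U)=I(S;A,S_2)-I(U;S_2|A).$$
By Theorem 1, it suffices to show that $I(S;A|U)$ and $I(U;S_2|A)$ cannot both vanish. Suppose that they do.

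The first condition gives $p(a|s)=p(a|u)$ whenever $p(s,u)>0$. Since $\Pr(A\ne S_1|S=s)\le D_1/p_0<\frac12$, the letter $S_1$ is the unique most likely value of $A$ given $U$. Hence $U$ determines $S_1$.

By Lemma 5, all pairs $(u,a)$ have positive probability. The two conditions therefore give $p(s_2|u)=p(s_2|u,a)=p(s_2|a)$ for all $u$ and $a$. Thus $S_2$ is independent of $U$, and hence of $S_1$, a contradiction. ∎

### B. Hybrid digital/analog (HDA) schemes

We use the following case of the inner bound in [11, Theorem 2 and Remark 1]. Consider blocks of $k_0$ source letters and $n_0$ channel uses. Let $V_2$ be jointly distributed with $S^{k_0}$, and let $V_1$ and $X^{n_0}$ be functions of $V_2$, with $X^{n_0}$ meeting the power constraint. Suppose that
$$I(S^{k_0};V_1)<I(V_1;Y_1^{n_0}),\qquad I(S^{k_0};V_2|V_1)<I(V_2;Y_2^{n_0}|V_1).\tag{19}$$
Then the distortions of any estimators based on $(V_m,Y_m^{n_0})$, $m=1,2$, are achievable at ratio $n_0/k_0$.

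**Theorem 4.** *Suppose that $p(a_0,b_0)=0$ for some pair $(a_0,b_0)$. If $0<D_1<\min_a\Pr(S_1=a)$, then $P^*(D_1,0)<P_{\rm sep}(D_1,0)$ for every $\kappa>0$ and all $N_1>N_2>0$.*

*Proof.* Let $A$ minimize (18). By Lemma 5,
$$\beta:=\Pr(S_2=b_0\mid A=a_0)\in(0,1).$$
On the event $\{A=a_0,S_2=b_0\}$, the decision $a_0$ is certainly wrong. Choose $a_1$ such that $S_1=a_1$ has positive probability on this event.

Put $R_1=I(S;A)>0$ and $R_2=H(S_2|A)>0$. By (1), there is $Q_0>0$ with
$$R_1=\frac\kappa2\log\frac{P_{\rm sep}+N_1}{Q_0+N_1},\qquad R_2=\frac\kappa2\log\Big(1+\frac{Q_0}{N_2}\Big).$$
Choose $Q$, $P$ and $n_0/k_0\le\kappa$, arbitrarily close to $Q_0$, $P_{\rm sep}$ and $\kappa$, so that substituting them makes both right sides strictly larger.

Generate $A^{k_0}$ through the test channel. Send $X^{n_0}=C^{n_0}+G^{n_0}$, where $C^{n_0}$ is i.i.d. $\mathcal N(0,P-Q)$ and independent of everything else. To define $G^{n_0}$, let $v_0$ be the point that $\mathcal N(0,Q)$ exceeds with probability $\beta$. For $i\le\min(k_0,n_0)$ with $A(i)=a_0$, draw $G(i)$ from $\mathcal N(0,Q)$ conditioned on $G(i)>v_0$ if $S_2(i)=b_0$, and conditioned on $G(i)\le v_0$ otherwise. Draw all other $G(i)$ from $\mathcal N(0,Q)$ without conditioning. Then $G^{n_0}$ is i.i.d. $\mathcal N(0,Q)$ and independent of $A^{k_0}$.

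Take $V_1=(A^{k_0},C^{n_0})$ and $V_2=(V_1,S_2^{k_0},G^{n_0})$. The left sides in (19) are $k_0R_1$ and $k_0R_2$. The right sides are
$$\frac{n_0}2\log\frac{P+N_1}{Q+N_1}\qquad\text{and}\qquad\frac{n_0}2\log\Big(1+\frac Q{N_2}\Big).$$
Thus (19) holds, and receiver 2 is lossless.

Receiver 1 outputs $A(i)$, except that it outputs $a_1$ when $i\le\min(k_0,n_0)$, $A(i)=a_0$ and $Y_1(i)-C(i)>y_0$. As $y_0\to\infty$, the conditional probability of $S_2(i)=b_0$ on this event tends to one. For a fixed large $y_0$, the exception therefore strictly reduces the error probability at these positions. The reduction is continuous in $Q$, and the fraction of such positions tends to $\min(1,\kappa)$. Hence some fixed distortion $D_1'<D_1$ is achievable at powers arbitrarily close to $P_{\rm sep}(D_1,0)$.

Finally, spend a small fixed fraction of the time sending only $S_2$. This takes power $\Pi(0,H(S_2)/\kappa)<P_{\rm sep}(D_1,0)$. The average power drops strictly, while the distortion remains at most $D_1$. ∎

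**Remark 2.** Theorems 1 and 4 give a dichotomy for two receivers, Hamming distortion and a Gaussian channel. Separation is optimal for all sufficiently small $D_1$ and all $D_2$ if and only if the source has full support.

## V. Conclusion

For finite-alphabet sources with full support, separate coding is exactly optimal over Gaussian and positive discrete broadcast channels when the weaker receivers require small enough distortions. For two receivers, Hamming distortion and a Gaussian channel, full support is also necessary, and the optimal power can strictly exceed the remote-source bound. The thresholds obtained here are very small and have not been optimized. We have not determined the largest valid threshold, nor the mismatched-bandwidth tradeoff for the Gaussian sources of [1].

## Appendix A: Proof of Lemma 4

Stam's inequality is replaced here by an inequality for Han's dual total correlation, whose relation to mixtures of product measures is developed in [15]. The differentiation below is the one used in area theorems for extrinsic information [16].

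*The intermediate observations.* For $m<K$, put $\omega=w_{m+1}/w_m\in[c,1]$ and $u(t)=\omega+(1-\omega)t$. Draw $t_m\in[0,1]$ with density $\omega/u(t)^2$, which is at most $1/c$. Let $\mathcal B_m$ contain each $i\le n$ independently with probability $t_m$, and set $\tau_m=(t_m,\mathcal B_m)$. Define
$$O_m(i)=\begin{cases}Y_{m+1}(i),&i\in\mathcal B_m,\\ Y_m(i),&i\notin\mathcal B_m.\end{cases}$$
A superscript $\setminus i$ means that coordinate $i$ is omitted.

*The capacity bound.* Conditionally on $t_m=t$, let
$$F(t)=I(X^n;O_m\mid\mathcal B_m),\qquad a(t)=\sum_iI\big(X(i);Y_m(i)\mid O_m^{\setminus i},\mathcal B_m\setminus\{i\}\big).$$
Define $b(t)$ like $a(t)$, with $Y_{m+1}(i)$ in place of $Y_m(i)$. The function $F$ is an expectation under a product Bernoulli law. Differentiating one coordinate at a time gives $F'=b-a$.

Set $M_m(t)=F(t)-(1-t)a(t)-tb(t)$. Direct substitution shows that
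$$u^2\,(F/u)'+(1-\omega)M_m=\omega b-a.$$
Multiply by $w_m\omega/u^2$ and integrate over $[0,1]$:
$$
\begin{aligned}
&w_{m+1}I(X^n;Y_{m+1}^n)-w_mI(X^n;Y_m^n)+(w_m-w_{m+1})\mathbb EM_m(t_m)\\
&\qquad=n\big[w_{m+1}I(X;Y_{m+1}|U_m)-w_mI(X;Y_m|U_m)\big].
\end{aligned}
$$
Here $i$ is an independent uniform coordinate, $X=X(i)$, $Y_l=Y_l(i)$, and
$$U_m=(i,\mathcal B_m\setminus\{i\},O_m^{\setminus i}).$$
Degradedness and memorylessness give $U_1\to\dots\to U_{K-1}\to X\to(Y_1,\dots,Y_K)$. Sum over $m<K$ and use $I(X^n;Y_1^n)\le nI(X;Y_1)$. This yields
$$\sum_{m<K}(w_m-w_{m+1})\mathbb EM_m(t_m)+w_KI_K\le n\sum_{m\le K}w_mI(U_m;Y_m|U_{m-1})\le n\sigma(w).\tag{20}$$
It remains to prove that $I_m\le\mathbb EM_m(t_m)+C_2k\xi$.

*Reduction to single coordinates.* Write $O=O_{\le m}$ and $W=W_{\le m}$. Given $\tau$, the vector $O$ is a memoryless observation of $X^n$, and $O_m(i)$ is sufficient for $X(i)$ in each coordinate. Therefore
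$$\mathbb EM_m(t_m)=H(O|\tau)-\sum_iH(O(i)\mid O^{\setminus i},\tau).$$
This is the dual total correlation of $O$ given $\tau$. Since $H(O|W,\tau)\ge\sum_iH(O(i)|O^{\setminus i},W,\tau)$,
$$I_m\le I(W;O|\tau)\le\mathbb EM_m(t_m)+\sum_iI(W;O(i)\mid O^{\setminus i},\tau).\tag{21}$$

Fix $i$, $\tau$ and $O^{\setminus i}$. Let $g_z$ be the law of $W$ given $O(i)=z$, and let $\bar g$ be its average over $z$. Every possible $z$ has conditional probability at least $q_0$, so $g_z\le\bar g/q_0$. Let $g^\circ$ be the product law obtained by replacing each risk $r=r_{l,j,a}(O_l)$ with $r^\circ=r_{l,j,a}(O_l^{\setminus i})$. Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathbb E_zD(g_z\|\bar g)\le\frac4{q_0}\,\mathbb E_z\|\sqrt{g_z}-\sqrt{\bar g}\|_2^2\le\frac{16}{q_0}\,\mathbb E_z\|\sqrt{g_z}-\sqrt{g^\circ}\|_2^2.$$
The second step uses the triangle inequality and convexity of squared Hellinger distance. For the two product laws,
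$$\|\sqrt{g_z}-\sqrt{g^\circ}\|_2^2=2-2\prod_{l,j,a}\cos\big(\theta(r)-\theta(r^\circ)\big)\le\sum_{l,j,a}\big(\theta(r)-\theta(r^\circ)\big)^2.$$
Apply (5) with $x=r$ and $y=r^\circ$, and average over all variables. The linear term vanishes because $r^\circ=\mathbb E[r\mid O_l^{\setminus i},\tau]$. By (6),
$$I(W;O(i)\mid O^{\setminus i},\tau)\le\frac{32\pi^2k}{q_0}\sum_{l\le m}\big[\Psi_l(O_l^{\setminus i})-\Psi_l(O_l)\big].\tag{22}$$

*Summing over coordinates.* Fix $l$ and condition on $t_l=t$. Define
$$\Delta_i^+=\Psi_l(O_l^{\setminus i})-\Psi_l(O_l^{\setminus i},Y_{l+1}(i)),\qquad\Delta_i^-=\Psi_l(O_l^{\setminus i})-\Psi_l(O_l^{\setminus i},Y_l(i)).$$
Under this conditioning, the bracket in (22) is at most $\Delta_i^+$.

Every entry of the transition matrix from $Y_{l+1}$ to $Y_l$ is at least $q_0$. Thus $Y_l(i)$ can be simulated from a copy of $Y_{l+1}(i)$ that is independently erased with probability $q_0$. Monotonicity of $\Psi_l$ gives $\Delta_i^-\le(1-q_0)\Delta_i^+$. Differentiating one coordinate at a time, as before,
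$$\sum_i\Delta_i^+\le\frac1{q_0}\sum_i(\Delta_i^+-\Delta_i^-)=-\frac1{q_0}\,\frac d{dt}\Psi_l(O_l\mid t_l=t).$$
The density of $t_l$ is at most $1/c$. Averaging and using (7),
$$\sum_i\big[\Psi_l(O_l^{\setminus i})-\Psi_l(O_l)\big]\le\frac{\Psi_l(Y_l^n)-\Psi_l(Y_{l+1}^n)}{c\,q_0}\le\frac\xi{c\,q_0}.$$
Together with (21) and (22), this gives $I_m\le\mathbb EM_m(t_m)+C_2k\xi$. Substitution into (20) proves the lemma. ∎
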